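# A Short Proof of the Equivalence of Idealized ORTHODIR, ORTHOMIN, and ORTHORES in the Positive Real Case

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Young and Jea generalized conjugate-gradient acceleration to nonsymmetric systems $Au=b$ by means of a Galerkin condition involving an auxiliary matrix $Z$. Their main result states that, in exact arithmetic and with $ZA$ positive real, the Galerkin iterates exist uniquely, reach the solution in finitely many steps, and are generated by untruncated ORTHODIR. If $Z$ is positive real too, they are also generated by untruncated ORTHOMIN and ORTHORES. We give a short, self-contained proof, in which one lemma yields the first two procedures and one identity yields the third. The original formulas for ORTHORES contain a removable division, which we cancel. A $2\times2$ example shows that this correction is necessary.

## 1. INTRODUCTION

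This paper concerns the iterative solution of a linear system

$$Au=b, \tag{1.1}$$

with a real nonsingular $N\times N$ matrix $A$ and solution $\bar u=A^{-1}b$. Arithmetic is exact throughout. A real matrix $H$ is *positive real* (PR) if $(Hx,x)>0$ for all real $x\ne0$, and *symmetric and positive definite* (SPD) if it is also symmetric.

Young and Jea [12] extended the conjugate-gradient method [7] to nonsymmetric problems, building on work of Vinsome [11] and Axelsson [2]. They defined an "idealized generalized conjugate-gradient" (IGCG) procedure by a Galerkin condition. Under PR hypotheses they showed that it terminates and has three equivalent forms, called ORTHODIR, ORTHOMIN, and ORTHORES. This result occupies Secs. 2 through 5 of [12] and is collected below as Theorem 2.1.

The proof in [12] is a chain of conversions. ORTHODIR is obtained by an induction on expansion coefficients, and a second induction gives the orthogonality of its residuals. A third converts ORTHODIR into ORTHOMIN, and the directions are then eliminated to reach ORTHORES. The proofs of the basis construction and of termination are referred to a separate report.

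Later treatments are more economical. Saad and Schultz [10] place such methods in a Petrov–Galerkin framework. For $Z=A^T$, the case studied in [4], Saad [9, Sec. 6.9] obtains ORTHODIR and ORTHOMIN from a common lemma. Relations among the three forms are studied in [1], [6], and [8]. In the matrix approach of [3] and [6], the residual recurrence is tied to the direction recurrence by factoring a Hessenberg matrix.

The proof given here converts no procedure into another, and it needs no Hessenberg matrices, factorizations, or residual polynomials. We obtain the Galerkin iterates first, in Sec. 2, and then check directly that they satisfy each set of formulas. Secs. 3 and 4 do this for ORTHODIR and ORTHOMIN by the textbook projection argument, freed of symmetry assumptions. The main simplification is in Sec. 5, where a single identity gives the ORTHORES recurrence, its normalization, and the absence of breakdown, including at the last step. Sec. 5 also shows that ORTHORES as printed in [12] can divide by zero when $Z$ is not symmetric, and that cancelling one factor repairs it. Error minimization is treated in Sec. 6, and general basic iterative methods in Sec. 7. No result from the literature is used in the proofs.

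## 2. THE IGCG PROCEDURE

Fix $u^{(0)}\neq\bar u$, and write $r^{(n)}=b-Au^{(n)}$. The Krylov spaces are

$$K_0=\{0\},\qquad K_n=\mathrm{Sp}\{r^{(0)},Ar^{(0)},\dots,A^{n-1}r^{(0)}\}.$$

Let $t\le N-1$ be the last index for which $r^{(0)},\dots,A^tr^{(0)}$ are linearly independent. Thus $\dim K_n=n$ for $n\le t+1$, and $AK_{t+1}\subseteq K_{t+1}$. Given a real $N\times N$ matrix $Z$, the *IGCG iterates* are specified by

$$u^{(n)}-u^{(0)}\in K_n,\qquad Zr^{(n)}\perp K_n, \tag{2.1}$$

where $\perp$ refers to the Euclidean inner product.

**THEOREM 2.1.** *Let $ZA$ be PR.*

(a) *For $0\le n\le t+1$, exactly one vector $u^{(n)}$ satisfies (2.1). It equals $\bar u$ if and only if $n=t+1$.*

(b) *ORTHODIR, defined by (3.1), runs for $n=0,\dots,t$ without division by zero and generates $u^{(1)},\dots,u^{(t+1)}$.*

(c) *If $Z$ is also PR, the same holds for ORTHOMIN, defined by (4.1), and for ORTHORES, defined by (5.1).*

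(d) *If $ZA$ is SPD, then $u^{(n)}$ is the unique minimizer of $(ZA(u-\bar u),u-\bar u)$ over $u\in u^{(0)}+K_n$.*

We assume through Sec. 6 that $ZA$ is PR. The proof uses two observations about a PR matrix $H$. First, for any subspace $S$,

$$x\in S\ \text{ and }\ Hx\perp S\quad\Longrightarrow\quad x=0, \tag{2.2}$$

because $(Hx,x)=0$.

The second is Gram–Schmidt orthogonalization. Let $w^{(0)},\dots,w^{(m-1)}$ be nonzero and *semiorthogonal with respect to $H$*, meaning that $(Hw^{(j)},w^{(i)})=0$ for $j>i$. For any vector $y$, define successively

$$c_i=\frac{(Hy,w^{(i)})-\sum_{j<i}c_j(Hw^{(j)},w^{(i)})}{(Hw^{(i)},w^{(i)})},\qquad 0\le i<m. \tag{2.3}$$

The denominators are positive, and

$$H\Big(y-\sum_{j<m}c_jw^{(j)}\Big)\perp \mathrm{Sp}\{w^{(0)},\dots,w^{(m-1)}\}. \tag{2.4}$$

Indeed, in the inner product with $w^{(i)}$ the terms with $j>i$ vanish, and the others cancel by (2.3).

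*Proof of (a).* The condition $Z(r^{(0)}-Ax)\perp K_n$ on $x=u^{(n)}-u^{(0)}\in K_n$ is a system of $n$ linear equations in $n$ unknowns. By (2.2) the homogeneous system has only the zero solution, so $u^{(n)}$ exists and is unique.

By uniqueness, $u^{(n)}=\bar u$ exactly when $\bar u-u^{(0)}\in K_n$, that is, when $r^{(0)}\in AK_n$. This fails for $n\le t$, since $r^{(0)},\dots,A^nr^{(0)}$ are independent. It holds for $n=t+1$, since the nonsingular matrix $A$ maps $K_{t+1}$ into itself, hence onto itself. ∎

This is the standard argument for projection methods; compare [9, Chapter 5]. Since $r^{(n)}\in r^{(0)}+AK_n$, we also have from (2.1)

$$r^{(n)}\in K_{n+1},\qquad (Zr^{(n)},r^{(i)})=0\quad(i<n). \tag{2.5}$$

In Secs. 3 through 5, $u^{(n)}$ and $r^{(n)}$ always denote the IGCG iterates and their residuals. Each procedure determines every new quantity from earlier ones. It therefore suffices to show that these vectors satisfy its formulas, with nonzero denominators.

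## 3. ORTHODIR

The formulas for ORTHODIR are

$$
\begin{aligned}
q^{(0)}&=r^{(0)},\qquad q^{(n)}=Aq^{(n-1)}+\sum_{i<n}\beta_{n,i}q^{(i)}\quad(n\ge1),\\
\beta_{n,i}&=-\frac{(ZA^2q^{(n-1)},q^{(i)})+\sum_{j<i}\beta_{n,j}(ZAq^{(j)},q^{(i)})}{(ZAq^{(i)},q^{(i)})},\\
u^{(n+1)}&=u^{(n)}+\hat\lambda_nq^{(n)},\qquad \hat\lambda_n=\frac{(Zr^{(n)},q^{(n)})}{(ZAq^{(n)},q^{(n)})}.
\end{aligned}\tag{3.1}
$$

The following lemma shows that any vector of $K_{n+1}\setminus K_n$ would serve in place of $Aq^{(n-1)}$.

**LEMMA 3.1.** *Let $ZA$ be PR, let $0\le n\le t$, and let $w^{(0)},\dots,w^{(n-1)}$ be a basis of $K_n$ which is semiorthogonal with respect to $ZA$. For $y\in K_{n+1}\setminus K_n$, put $w^{(n)}=y-\sum_{i<n}c_iw^{(i)}$, with $c_i$ given by (2.3) for $H=ZA$. Then $w^{(0)},\dots,w^{(n)}$ is a semiorthogonal basis of $K_{n+1}$, and*

$$u^{(n+1)}=u^{(n)}+\lambda w^{(n)},\qquad \lambda=\frac{(Zr^{(n)},w^{(n)})}{(ZAw^{(n)},w^{(n)})}.$$

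*Proof.* The vector $w^{(n)}$ lies in $K_{n+1}\setminus K_n$, and $ZAw^{(n)}\perp K_n$ by (2.4). This proves the first assertion and shows that $\lambda$ is defined.

The vector $u=u^{(n)}+\lambda w^{(n)}$ lies in $u^{(0)}+K_{n+1}$, and

$$Z(b-Au)=Zr^{(n)}-\lambda ZAw^{(n)}. \tag{3.2}$$

Both terms on the right are orthogonal to $K_n$, and $\lambda$ makes their difference orthogonal to $w^{(n)}$. Hence $u=u^{(n+1)}$ by uniqueness. ∎

*Proof of (b).* Apply the lemma for $n=0,\dots,t$ in turn, with $y=r^{(0)}$ at first and $y=Aq^{(n-1)}$ thereafter, so that $c_i=-\beta_{n,i}$ and $w^{(n)}=q^{(n)}$. The choice is admissible because, inductively, $y$ and $q^{(n)}$ lie in $A^nr^{(0)}+K_n\subseteq K_{n+1}\setminus K_n$. ∎

Taking $Z=HA^{-1}$, $u^{(0)}=0$, and $b=v$, we have also proved the basis construction for an arbitrary PR matrix $H$ and starting vector $v\neq0$, which is stated without proof as Theorem 3.1 of [12]. For $Z=A^T$, Lemma 3.1 is essentially the lemma of [9, Sec. 6.9].

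## 4. ORTHOMIN

In this section and the next, $Z$ is PR as well. The formulas for ORTHOMIN are

$$
\begin{aligned}
p^{(n)}&=r^{(n)}+\sum_{i<n}\alpha_{n,i}p^{(i)},\\
\alpha_{n,i}&=-\frac{(ZAr^{(n)},p^{(i)})+\sum_{j<i}\alpha_{n,j}(ZAp^{(j)},p^{(i)})}{(ZAp^{(i)},p^{(i)})},\\
u^{(n+1)}&=u^{(n)}+\lambda_np^{(n)},\qquad \lambda_n=\frac{(Zr^{(n)},p^{(n)})}{(ZAp^{(n)},p^{(n)})}.
\end{aligned}\tag{4.1}
$$

*Proof of (c) for ORTHOMIN.* For $n\le t$ we have $r^{(n)}\ne0$ and $Zr^{(n)}\perp K_n$. By (2.5), and (2.2) with $H=Z$,

$$r^{(n)}\in K_{n+1}\setminus K_n. \tag{4.2}$$

So Lemma 3.1 applies for $n=0,\dots,t$ in turn, with $y=r^{(n)}$, $c_i=-\alpha_{n,i}$, and $w^{(n)}=p^{(n)}$. ∎

Two facts which are intermediate steps in [12] now follow as by-products. First, no $\lambda_n$ or $\hat\lambda_n$ vanishes, because $(Zr^{(n+1)},r^{(n)})=0<(Zr^{(n)},r^{(n)})$ forces $u^{(n+1)}\ne u^{(n)}$. Second, $p^{(n)}=-\hat\lambda_{n-1}q^{(n)}$ for $1\le n\le t$. To see this, note that $x=p^{(n)}+\hat\lambda_{n-1}q^{(n)}$ is congruent modulo $K_n$ to $r^{(n)}+\hat\lambda_{n-1}Aq^{(n-1)}=r^{(n-1)}$. Thus $x\in K_n$ and $ZAx\perp K_n$, so $x=0$.

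## 5. ORTHORES

The formulas for ORTHORES are

$$
\begin{aligned}
\sigma_{n+1,i}&=\frac{(ZAr^{(n)},r^{(i)})-\sum_{j<i}\sigma_{n+1,j}(Zr^{(j)},r^{(i)})}{(Zr^{(i)},r^{(i)})},\qquad 0\le i\le n,\\
u^{(n+1)}&=\frac1{\tau_n}\Big(r^{(n)}+\sum_{i\le n}\sigma_{n+1,i}u^{(i)}\Big),\qquad \tau_n=\sum_{i\le n}\sigma_{n+1,i}.
\end{aligned}\tag{5.1}
$$

*Proof of (c) for ORTHORES.* Let $n\le t$. By (4.2) and (2.5), the residuals $r^{(0)},\dots,r^{(n)}$ form a basis of $K_{n+1}$ which is semiorthogonal with respect to $Z$. The numbers $\sigma_i=\sigma_{n+1,i}$ are the coefficients (2.3) for this basis, with $H=Z$ and $y=Ar^{(n)}$. We claim that

$$r^{(n)}=\sum_{i\le n}\sigma_i\big(u^{(n+1)}-u^{(i)}\big). \tag{5.2}$$

Let $x$ be the left side minus the right side. Then $x\in K_{n+1}$, and

$$ZAx=Z\Big(Ar^{(n)}-\sum_{i\le n}\sigma_ir^{(i)}\Big)+\tau_nZr^{(n+1)}.$$

The two terms are orthogonal to $K_{n+1}$ by (2.4) and (2.1), respectively. Hence $x=0$ by (2.2).

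If $\tau_n$ were zero, (5.2) would give $r^{(n)}=\sum_{i\le n}\sigma_i(u^{(0)}-u^{(i)})\in K_n$, contrary to (4.2). We may therefore solve (5.2) for $u^{(n+1)}$, which gives (5.1). ∎

The use of differences of iterates in place of direction vectors is familiar; see [12, Eq. (5.2)] and Grcar [5, Sec. 3]. In both places the differences come from rewriting ORTHOMIN. The argument above uses neither that procedure nor Lemma 3.1.

It remains to compare (5.1) with the printed version [12, Eq. (5.3)]. There the coefficients of $r^{(n)}$ and $u^{(i)}$ are $\gamma_{n+1}f_{n+1,n}$ and $f_{n+1,i}$, where

$$\gamma_{n+1}=\frac1{\sigma_n},\qquad f_{n+1,n}=\Big(1+\gamma_{n+1}\sum_{i<n}\sigma_i\Big)^{-1},\qquad f_{n+1,i}=\gamma_{n+1}f_{n+1,n}\sigma_i\quad(i<n).$$

If $\sigma_n\ne0$, these coefficients equal $1/\tau_n$ and $\sigma_i/\tau_n$. Our proof thus covers the printed formulas whenever they are defined. They are always defined when $Z$ is SPD, for then (2.5) gives $\sigma_n=(ZAr^{(n)},r^{(n)})/(Zr^{(n)},r^{(n)})>0$.

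For nonsymmetric $Z$ they can fail. Take

$$A=\begin{pmatrix}1&1\\-1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},\qquad u^{(0)}=0.$$

Both $Z$ and $ZA=Z^T$ are PR. The first step gives $u^{(1)}=(1,0)^T$ and $r^{(1)}=(0,1)^T$. Since $Ar^{(1)}=r^{(0)}$, we get $\sigma_{2,0}=1$ and $\sigma_{2,1}=0$, so $\gamma_2$ is undefined. Formula (5.1) gives $u^{(2)}=(0,1)^T=\bar u$. Normalization by the sum $\tau_n$ is not itself new; it is customary in later accounts such as [6].

## 6. ERROR MINIMIZATION

Let $ZA$ be SPD, and write $\|x\|^2=(ZAx,x)$. Here $Z$ need not be PR.

*Proof of (d).* We have $ZA(u^{(n)}-\bar u)=-Zr^{(n)}\perp K_n$. Hence, for every $v\in K_n$,

$$\|u^{(n)}+v-\bar u\|^2=\|u^{(n)}-\bar u\|^2+\|v\|^2. \tag{6.1}$$

This completes the proof of Theorem 2.1. ∎

The truncated forms of ORTHODIR and ORTHOMIN retain only the last $s$ directions. We claim neither equivalence nor termination for them, but their local minimization property [12, Sec. 6] follows in the same way, as long as their directions $w^{(n)}$ are nonzero.

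Let $u^{(n)}$ now denote the truncated iterates, and let $S_n$ be the span of the $w^{(i)}$ with $\max(0,n-s)\le i<n$. By induction and (2.4), the retained directions are semiorthogonal and $ZAw^{(n)}\perp S_n$. If $Zr^{(n)}\perp S_n$, as is trivially true for $n=0$, then (3.2) gives

$$Zr^{(n+1)}\perp S_n+\mathrm{Sp}\{w^{(n)}\}.$$

This space contains $S_{n+1}$, so the relation holds at every step. As in (6.1), $u^{(n+1)}$ therefore minimizes $\|u-\bar u\|$ over $u^{(n)}+S_n+\mathrm{Sp}\{w^{(n)}\}$.

## 7. ACCELERATION OF BASIC ITERATIVE METHODS

Consider the basic method $u\mapsto(I-Q^{-1}A)u+Q^{-1}b$, where $Q$ is a nonsingular splitting matrix. Its accelerated forms are the above procedures applied to $Q^{-1}Au=Q^{-1}b$. Theorem 2.1 therefore holds for them with $A$ replaced by $Q^{-1}A$ and $r^{(n)}$ by the pseudoresidual $Q^{-1}r^{(n)}$. Parts (a) and (b) require $ZQ^{-1}A$ to be PR, part (c) requires $Z$ to be PR in addition, and part (d) requires $ZQ^{-1}A$ to be SPD.
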